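# On the Limits of Counter-Transitive Refinements of Graded Argument Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how far the argument rankings of Grossi and Modgil's graded semantics can be reconciled with counter-transitivity, the postulate that more numerous and stronger attackers cannot make an argument stronger. It considers finite frameworks in which every argument has at most $D\ge 2$ attackers, and asks what proportion of the strict graded comparisons the best counter-transitive ranking keeps in the worst case. First, for total rankings on acyclic frameworks the answer is exactly $1/D$, under the graded grounded, preferred and stable semantics alike. Second, when cycles are allowed, the answer is exactly $1/D$ for the grounded ranking under Grossi and Modgil's parameter constraint, and $0$ for the unconstrained grounded ranking and the preferred rankings, whether or not totality is required. For the stable ranking it is $0$ if totality is required. Third, on acyclic frameworks the unconstrained graded rankings are themselves counter-transitive, but their partiality is unavoidable: guaranteeing a fixed positive proportion of their strict comparisons requires rankings with $2^{\Omega(D)}$ pairwise incomparable arguments.

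## 1. Introduction

Dung's theory of argumentation [9] divides arguments into a few classes of acceptability. Ranking-based semantics compare them more finely, and many do so by propagating strength along attacks. Examples are the categoriser [4] and the discussion-based and burden-based semantics [1]. These three produce total rankings that are *strictly counter-transitive* [6]: if the attackers of $b$ match those of $a$ and exceed them in number or strength, then $a$ is ranked above $b$.

**Context: graded rankings and propagation.** Grossi and Modgil [10] obtain rankings differently. They equip Dung's semantics with three numerical parameters $\ell,m,n$, and rank $a$ at least as high as $b$ if $a$ is justified for every choice of parameters for which $b$ is. The parameters are either *unconstrained* or, as in their analysis of postulates, *constrained* by $\ell\ge m$ and $n\ge m$.

These rankings are neither total nor strictly counter-transitive. Grossi and Modgil suggest that they could be extended, and that they are compatible with propagation, which could be used to break ties [10, §8]. The following example shows a difficulty.

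**Example 1.** Let $x$ have two attackers, each answered by one unattacked argument. Let $y$ have a single, unanswered attacker. By Dung's standard only $x$ is accepted. If it takes two accepted attackers to reject an argument, only $y$ is accepted. So $x$ and $y$ are incomparable.

Now use them as defenders. Let $x_1$ have one attacker, answered by $x$ alone. Let $x_2$ have two attackers, one unanswered and the other answered by $x$ and by an unattacked argument. Define $y_1,y_2$ from $y$ in the same way. Every graded ranking puts $x_1$ strictly above $y_1$, and $y_2$ strictly above $x_2$ (Lemma 3 below). A total counter-transitive ranking must compare $x$ with $y$, and whichever way it does so, it loses one of these verdicts.

**Paper contribution.** We measure the extent of this conflict. For finite frameworks with at most $D\ge2$ attackers per argument, the *share* is the proportion of strict graded comparisons that the best counter-transitive ranking keeps, in the worst case. The ranking may be tailored to the framework and need satisfy no other postulate. Table 1 gives the results.

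| Graded ranking | Acyclic, total | Acyclic, any | All, total | All, any |
|---|---|---|---|---|
| grounded, constrained | $1/D$ | $\Theta(1/D)$ | $1/D$ | $1/D$ |
| grounded, unconstrained | $1/D$ | $1$ | $0$ | $0$ |
| preferred, constrained | $1/D$ | $\Theta(1/D)$ | $0$ | $0$ |
| preferred, unconstrained | $1/D$ | $1$ | $0$ | $0$ |
| stable, either range | $1/D$ | $1$ | $0$ | not determined |

*Table 1. Shares. Each column specifies the frameworks (acyclic or all) and the counter-transitive rankings allowed (total or any).*

The loss is not just a matter of ties. On suitable acyclic frameworks, every total strictly counter-transitive ranking *reverses* at least a proportion $1-1/D-\varepsilon$ of the strict graded comparisons. Where the table passes from $1/D$ to $1$, we also determine the trade-off: allowing $w$ pairwise incomparable arguments gives a share of $\Theta(\min\{1,\log(2w)/D\})$.

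**Outline of the paper.** Section 2 fixes the definitions. Section 3 constructs rankings that keep a proportion $1/D$. Section 4 develops the building blocks of the matching examples, which are assembled in Section 5 for acyclic frameworks and in Section 6 for frameworks with cycles. Section 7 discusses related work and Section 8 concludes.

## 2. Preliminaries: Graded Rankings and Counter-Transitivity

### 2.1 Graded semantics

A *framework* $\Delta=(\mathcal A,\to)$ is a finite directed graph, possibly with self-attacks. We write $\overline x$ for the set of attackers of $x$. The *degree* of $\Delta$ is $\max_x|\overline x|$. Throughout, $D\ge2$.

A *ranking* is a preorder on $\mathcal A$. Its *width* is the largest number of pairwise incomparable arguments, so total rankings are those of width $1$. A family $\mathcal F$ of sets of arguments *induces* the ranking in which $x$ is at least as high as $y$ iff every member of $\mathcal F$ containing $y$ contains $x$.

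**Definition 1 (Graded extensions [10]).** For $k\ge1$ let
$$N_k(X)=\{x\in\mathcal A: |\overline x\cap X|<k\}.$$
The graded defense function is the composite $N_mN_n$. A set $X$ is:

- *$\ell$-conflict-free* if $X\subseteq N_\ell(X)$;
- *$\ell mn$-complete* if it is $\ell$-conflict-free and $X=N_mN_n(X)$;
- *$\ell mn$-grounded* if it is the least $\ell mn$-complete set;
- *$\ell mn$-preferred* if it is a maximal $\ell mn$-complete set;
- *$\ell mn$-stable* if it is $\ell$-conflict-free and $X=N_m(X)=N_n(X)$.

**Definition 2 (Graded rankings [10]).** Fix the grounded, preferred or stable semantics. An argument is *justified* at $(\ell,m,n)$ if it belongs to every $\ell mn$-extension. In the *unconstrained* ranking, $a\succeq b$ iff $a$ is justified at every triple of positive integers at which $b$ is. The *constrained* ranking uses only triples with $\ell\ge m$ and $n\ge m$. A *graded ranking* is any of these six rankings.

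A triple with no extension separates no arguments. We call $(m,n)$ a *grade*, and write $L_{mn}$ for the least fixpoint of the monotone map $N_mN_n$.

**Fact 1.** *Let $\Delta$ have degree at most $D$.*

1. *If $m\le m'$ and $n\ge n'$, then $L_{mn}\subseteq L_{m'n'}$. Also, $L_{mn}=\mathcal A$ for $m>D$, and $L_{mn}=L_{m,D+1}$ for $n>D$.*
2. *$L_{kk}\subseteq N_k(L_{kk})$.*
3. *If $\Delta$ is acyclic, then $L_{mn}$ is the only fixpoint of $N_mN_n$, and $N_n(L_{mn})=L_{nm}$.*

*Proof.* The set $N_k(X)$ grows with $k$, shrinks as $X$ grows, and equals $\mathcal A$ for $k>D$. This gives (1). The set $N_n(L_{mn})$ is a fixpoint of $N_nN_m$, which gives (2). In an acyclic framework, membership in a fixpoint is determined by induction along a topological order, which gives (3). ∎

**Fact 2.** *The unconstrained grounded ranking is induced by all the sets $L_{mn}$, and the constrained one by those with $m\le n$. On acyclic frameworks, each preferred ranking equals the corresponding grounded ranking, and both stable rankings are induced by the sets $L_{kk}$.*

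*Proof.* Subsets of $\ell$-conflict-free sets are $\ell$-conflict-free. So $L_{mn}$ is the $\ell mn$-grounded extension whenever a complete extension exists, as it does for all large $\ell$. In an acyclic framework there is no other complete extension. There, an $\ell mn$-stable extension is a fixpoint of $N_mN_m$ and hence equals $L_{mm}$, while $L_{kk}$ is $kkk$-stable by Fact 1(3). ∎

The unconstrained grounded ranking is thus also the contextual ranking of [10] with empty context.

### 2.2 Counter-transitivity and shares

We reserve $\succeq$ for graded rankings and write $\sqsupseteq$ for other rankings. Their strict parts are $\succ$ and $\sqsupset$.

**Definition 3 (Counter-transitivity [1, 6]).** A set $B$ *dominates* a set $A$ if there is an injection $f:A\to B$ with $f(z)\sqsupseteq z$ for all $z\in A$. The domination is *strict* if moreover $|B|>|A|$ or $f(z)\sqsupset z$ for some $z$.

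A ranking is *counter-transitive* (CT) if $x\sqsupseteq y$ whenever $\overline y$ dominates $\overline x$. It is *strictly counter-transitive* (SCT) if, in addition, $x\sqsupset y$ whenever the domination is strict.

A CT ranking ties arguments that have the same attackers, and ranks unattacked arguments at least as high as all others. An SCT ranking puts unattacked arguments strictly above attacked ones.

**Definition 4 (Share).** A *strict comparison* is a pair $(a,b)$ with $a\succ b$. A ranking *keeps* it if $a\sqsupset b$, and *reverses* it if $b\sqsupset a$.

Fix a graded ranking, a class of frameworks and a class of CT rankings. For each framework with at least one strict comparison, take the largest proportion of strict comparisons kept by a single ranking in the class. The *share* is the infimum of these proportions.

All shares below refer to frameworks of degree at most $D$.

## 3. Keeping Graded Comparisons

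Call a family $\mathcal F$ *closed* if each $X\in\mathcal F$ equals $N_k(Y)$ for some $k$ and some $Y\in\mathcal F$.

**Lemma 1.** *A closed family induces a CT ranking.*

*Proof.* Let $\overline y$ dominate $\overline x$, and let $y\in X=N_k(Y)$ with $X,Y\in\mathcal F$. Since $Y$ is upward closed in the induced ranking, $|\overline x\cap Y|\le|\overline y\cap Y|<k$. So $x\in X$. ∎

The next lemma shows that requiring SCT in place of CT changes none of our shares. It uses iterative refinement, an idea applied to counter-transitivity by Pu, Luo and Luo [11].

**Lemma 2.** *For every CT ranking there is an SCT ranking that has the same comparable pairs and contains its strict part.*

*Proof.* Given a CT ranking $\sqsupseteq$, put
$$\rho(z)=|\{z':z\sqsupseteq z'\}|,\qquad \beta(x)=\sum_{z\in\overline x}\rho(z).$$
If $\overline y$ dominates $\overline x$, then $\beta(x)\le\beta(y)$, and strict domination gives strict inequality.

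Define $x\sqsupseteq' y$ iff either $x\sqsupset y$, or $x,y$ are tied and $\beta(x)\le\beta(y)$. This is a preorder contained in $\sqsupseteq$. It has the same comparable pairs, and its strict part contains $\sqsupset$. It is CT, because domination under $\sqsupseteq'$ implies domination under $\sqsupseteq$, which gives both $x\sqsupseteq y$ and $\beta(x)\le\beta(y)$.

Repeat this step until nothing changes. In the resulting CT ranking, tied arguments have equal $\beta$. Strict domination therefore excludes a tie, so the ranking is SCT. ∎

**Theorem 1.** *Let $\Delta$ have degree at most $D$. Suppose that $\succeq$ is the constrained grounded ranking, or that $\Delta$ is acyclic and $\succeq$ is any graded ranking. Then there are $D$ total SCT rankings such that each strict comparison is kept by at least one of them. In particular, one of them keeps at least a proportion $1/D$.*

*Proof.* For $1\le c\le D$ consider the grades
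$$(c,c),\ (c,c+1),\ (c-1,c+1),\ (c-1,c+2),\ \dots,\ (1,2c).$$
These are the grades with $m\le n$ and $m+n\in\{2c,2c+1\}$. Let $\mathcal F_c$ consist of the sets $L_{mn}$ and $N_n(L_{mn})$ for these grades. It is closed, since $L_{mn}=N_m(N_n(L_{mn}))$.

Along the list, the sets $L_{mn}$ decrease and the sets $N_n(L_{mn})$ increase. As $L_{cc}\subseteq N_c(L_{cc})$, the family $\mathcal F_c$ is a chain. It therefore induces a total CT ranking.

Let $a\succ b$. By Facts 1 and 2, some $L_{mn}$ with $m\le D$ and $n\le D+1$ contains $a$ but not $b$. We may take $m\le n$ unless $\Delta$ is acyclic. Put $c=\lfloor(m+n)/2\rfloor$, so that $1\le c\le D$. If $m\le n$, then $L_{mn}\in\mathcal F_c$. Otherwise $\Delta$ is acyclic and $L_{mn}=N_m(L_{nm})\in\mathcal F_c$. So the total ranking induced by $\mathcal F_c$ keeps $(a,b)$. Lemma 2 makes these rankings SCT. ∎

## 4. Filters, Tests and Replication

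We write $\langle y_1,\dots,y_r\rangle$ for a new argument whose attackers are exactly the distinct arguments $y_1,\dots,y_r$. The following are abbreviations, and each occurrence of a bracket or an abbreviation creates fresh arguments:
$$\top=\langle\,\rangle,\qquad t_j=\langle\top^j\rangle,\qquad \bot=t_D,\qquad \psi_j(x)=\langle\top^{j-1},x\rangle .$$
Here $\top^j$ is a list of $j$ unattacked arguments.

Under CT, brackets reverse the order: if $y_i\sqsupseteq y_i'$ for all $i$, then $\langle y_1',\dots,y_r'\rangle\sqsupseteq\langle y_1,\dots,y_r\rangle$. Under SCT, one strict premise makes the conclusion strict. In particular, CT ties two occurrences of the same expression.

Lemmas 3 and 4 hold in every framework in which the bracketed arguments have the stated attackers, even if they lie on cycles.

### 4.1 Isolating a grade

Call $(X,Y)$ an *$mn$-pair* if $X=N_m(Y)$ and $Y=N_n(X)$. Then $(Y,X)$ is an $nm$-pair, and both sets contain all unattacked arguments. Every fixpoint $X$ of $N_mN_n$ gives the $mn$-pair $(X,N_n(X))$.

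Define the *selector*
$$\mathrm{sel}(x_1,\dots,x_D)=\langle\psi_1^3(x_1),\dots,\psi_D^3(x_D)\rangle ,$$
where $\psi_j^3$ is $\psi_j$ applied three times. It has four layers of brackets. So it is monotone in each entry under CT, and strictly monotone under SCT.

**Lemma 3 (Filters).** *Let $(X,Y)$ be an $mn$-pair.*

1. *If $(i,j)=(m,n)$, then $\psi_i\psi_j(x)\in X$ iff $x\in X$. Otherwise, whether $\psi_i\psi_j(x)\in X$ depends only on $i,j,m,n$.*
2. *If $m=n=k\le D$, then $\mathrm{sel}(x_1,\dots,x_D)\in X$ iff $x_k\in X$. At every other grade, whether the selector is in $X$ depends only on $m,n,D$.*

*Proof.* Counting attackers gives
$$\psi_j(x)\in Y\iff j<n,\ \text{ or }\ j=n\text{ and }x\notin X, \tag{1}$$
and likewise with $(X,m)$ and $(Y,n)$ exchanged. Hence $\psi_i\psi_j(x)\in X$ iff $i<m$, or $i=m$ and $j>n$, or $(i,j)=(m,n)$ and $x\in X$. This proves the first claim.

If $m=n=k\le D$, then $\psi_j^3(x_j)$ is in $Y$ for $j<k$ and outside $Y$ for $j>k$. For $j=k$, it is in $Y$ iff $x_k\notin X$. So the selector has fewer than $k$ attackers in $Y$ iff $x_k\in X$.

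At any other grade, the first claim shows that membership of each $\psi_j^2(x_j)$ in $X$ is independent of $x_j$. By (1), so is membership of $\psi_j^3(x_j)$ in $Y$, and hence that of the selector in $X$. ∎

### 4.2 Testing many comparisons at once

The next lemma compresses a list of comparisons into one, which a CT ranking loses as soon as it ties or reverses any comparison on the list. The degree bound does not depend on the length of the list.

**Lemma 4 (Tests).** *Let $m,n<D$ or $m=n=D$, and let $(x_1,y_1),\dots,(x_r,y_r)$ be a non-empty list of pairs of arguments. Using brackets with at most $D$ entries, one can build arguments $p,q$ with the following properties.*

1. *Let $(X,Y)$ be an $mn$-pair with no $y_i$ in $Y$. Then $p\in X$. Moreover, $q\notin X$ if every $x_i$ is in $Y$, and $q\in X$ if no $x_i$ is in $Y$.*
2. *If a CT ranking has $y_i\sqsupseteq x_i$ for some $i$, then $q\sqsupseteq p$. If the ranking is also SCT, then $q\sqsupset p$.*

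We call $(p,q)$ the *$mn$-test* of the list.

*Proof.* Repeating a pair if necessary, assume $r\ge2$. For the single pair $(x_i,y_i)$, the fresh arguments $p=\psi_m(y_i)$ and $q=\psi_m(x_i)$ satisfy (1) and the non-strict part of (2).

It suffices to merge two pairs $(p,q)$ and $(p',q')$ into a pair $(p'',q'')$ such that:

- (a) if $p,p'\in X$, then $p''\in X$; if in addition $q,q'$ are both inside $X$, or both outside $X$, then so is $q''$;
- (b) if $q\sqsupseteq p$ or $q'\sqsupseteq p'$, then $q''\sqsupseteq p''$, strictly under SCT.

Merging the $r$ pairs one after another then proves the lemma.

*Case $m,n<D$.* Put
$$g=\langle\top^{n-1},q,q'\rangle,\qquad h=\langle\top^{n-1},p,q'\rangle,\qquad h'=\langle\top^{n-1},q,p'\rangle,$$
$$p''=\langle\top^{m-1},h,h'\rangle,\qquad q''=\langle\top^{m-1},g\rangle .$$
If $p,p'\in X$, then $h,h'\notin Y$, so $p''\in X$. If $q,q'\notin X$, then $g\in Y$ and $q''\notin X$. If $q,q'\in X$, then $g\notin Y$ and $q''\in X$. This proves (a).

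Under the hypothesis of (b), $h\sqsupseteq g$ or $h'\sqsupseteq g$. So the attackers of $p''$ dominate those of $q''$, and they are more numerous.

*Case $m=n=D$.* Put
$$h=\langle\top^{D-2},p,p'\rangle,\qquad g=\langle\top^{D-2},q,p'\rangle,\qquad g'=\langle\top^{D-2},p,q'\rangle,$$
$$p''=\langle\top^{D-1},h\rangle,\qquad q''=\langle\top^{D-2},g,g'\rangle .$$
Let $p,p'\in X$. Then $h\notin Y$, so $p''\in X$. If $q,q'\notin X$, then $g,g'\in Y$ and $q''\notin X$. If $q,q'\in X$, then $g,g'\notin Y$ and $q''\in X$. This proves (a).

Under the hypothesis of (b), $h$ is at least as high as one of $g,g'$. Map that one to $h$, and map the other to the extra $\top$. So the attackers of $p''$ dominate those of $q''$. Under SCT the domination is strict, because $g$ and $g'$ are attacked. ∎

### 4.3 From a few comparisons to almost all

Call a list of distinct strict comparisons $(a_1,b_1),\dots,(a_K,b_K)$ *isolated* if one of the following holds:

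- (a) all the $a_i$ coincide, and no two $b_i$ are related by $\succ$;
- (b) all the $b_i$ coincide, and no two $a_i$ are related by $\succ$;
- (c) arguments from different pairs are incomparable under $\succeq$.

**Lemma 5 (Replication).** *Let $\Delta$ have an isolated list, and let $\varepsilon>0$. Then $\Delta$ can be enlarged to a framework $\Delta'$ of the same degree, acyclic if $\Delta$ is, with the following property. For every CT ranking on $\Delta'$, the proportions of all strict comparisons that it keeps and reverses are within $\varepsilon$ of the corresponding proportions of the list.*

*Moreover, restricting a ranking from $\Delta'$ to $\Delta$ preserves CT, SCT and upper bounds on width.*

*Proof.* A *copy* of $x$ is a new argument that has the same attackers as $x$ and attacks nothing. It lies in $N_k(Z)$ iff $x$ does, and it has no effect on other arguments. So the extensions of an enlarged framework are the old extensions together with the copies of their members. Graded rankings are thus unchanged on old arguments, and they tie each copy with its original. CT rankings do the same. The claim about restrictions holds because old arguments receive no new attackers.

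In case (a), add $M$ copies of the common argument and $M^2$ copies of each $b_i$. Each listed comparison yields $M^3$ strict comparisons between copies, and there are $O(M^2)$ other strict comparisons. Case (b) is symmetric. In case (c), add $M$ copies of each listed argument. Each listed comparison yields $M^2$ strict comparisons between copies, and there are $O(M)$ others. Take $M$ large. ∎

## 5. Acyclic Frameworks

### 5.1 Total rankings and rankings of bounded width

Let $s(w)$ be the largest integer $s$ with $\binom{s}{\lfloor s/2\rfloor}\le w$. Then $s(1)=1$ and $s(w)=\Theta(\log(2w))$.

**Theorem 2.** *For all $D\ge2$ and $\varepsilon>0$ there is an acyclic framework of degree at most $D$ such that, for each graded ranking:*

1. *every CT ranking of width at most $w$ keeps at most a proportion $s(w)/D+\varepsilon$ of the strict comparisons;*
2. *every total SCT ranking reverses at least a proportion $1-1/D-\varepsilon$ of them.*

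*Consequently, the share of total CT rankings on acyclic frameworks is exactly $1/D$.*

*Proof.* *First*, we realise every acceptance pattern on the grades $(k,k)$ with $k\le D$. For $S\subseteq\{1,\dots,D\}$ let $e_S=\langle z_1,\dots,z_D\rangle$, where $z_j=t_j$ if $j\in S$ and $z_j=t_{j-1}$ otherwise.

Recall that $L_{kk}=N_k(L_{kk})$ in acyclic frameworks. Thus $t_j\in L_{kk}$ iff $j<k$. So $e_S$ has $k-1$ attackers in $L_{kk}$ if $k\in S$, and $k$ otherwise. Hence
$$e_S\in L_{kk}\iff k\in S .$$

*Second*, for each $k\le D$, let $(p_k,q_k)$ be the $kk$-test of all pairs $(e_S,e_T)$ with $k\in S\setminus T$. By Lemma 4, $p_k\in L_{kk}$ and $q_k\notin L_{kk}$. Put
$$a=\mathrm{sel}(p_1,\dots,p_D),\qquad b_k=\mathrm{sel}(p_1,\dots,p_{k-1},q_k,p_{k+1},\dots,p_D).$$
By Lemma 3, $L_{kk}$ contains $a$ but not $b_k$, and at all other grades $a$ and $b_k$ have the same status. By Fact 2, every graded ranking has $a\succ b_k$ and leaves the $b_k$ pairwise incomparable. These $D$ comparisons form an isolated list.

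*Third*, let $\sqsupseteq$ be CT of width at most $w$. Let $J$ be the set of those $k$ for which $e_T\sqsupseteq e_S$ never holds with $k\in S\setminus T$. For $S,T\subseteq J$, the relation $e_T\sqsupseteq e_S$ implies $S\subseteq T$. So the arguments $e_S$ with $S\subseteq J$ and $|S|=\lfloor|J|/2\rfloor$ are pairwise incomparable, and $|J|\le s(w)$.

For $k\notin J$, Lemma 4 gives $q_k\sqsupseteq p_k$, and hence $b_k\sqsupseteq a$. Both relations are strict under SCT. Thus at most $s(w)$ listed comparisons are kept, and a total SCT ranking reverses at least $D-1$ of them.

Lemma 5 gives (1) and (2), with the same enlargement serving all six graded rankings. Theorem 1 gives the matching lower bound on the share. ∎

Part (2) applies to the categoriser, discussion-based and burden-based semantics simultaneously, on the same framework.

### 5.2 On the partiality of graded rankings

**Theorem 3.** *Consider acyclic frameworks, and let $\succeq$ be an unconstrained graded ranking or the constrained stable ranking.*

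1. *The ranking $\succeq$ is CT, and its ties can be broken so as to make it SCT. So the share of arbitrary CT rankings is $1$.*
2. *The share of CT rankings of width at most $w$ is $\Theta(\min\{1,\log(2w)/D\})$, with absolute implied constants. For the stable rankings it is exactly $\min\{1,s(w)/D\}$.*

*Proof.* By Fact 1(3), $L_{mn}=N_m(L_{nm})$. So any set of grades that is invariant under exchanging $m$ and $n$ gives a closed family. Part (1) follows from Fact 2 and Lemmas 1 and 2. The upper bounds in (2) follow from Theorem 2, and we prove the lower bounds.

*Stable.* Choose $s=\min\{D,s(w)\}$ of the grades $(1,1),\dots,(D,D)$ uniformly at random. The corresponding sets induce a CT ranking. By Sperner's theorem [12], an antichain of subsets of an $s$-element set has at most $\binom s{\lfloor s/2\rfloor}$ members, so this ranking has width at most $w$. It keeps a strict comparison whenever a chosen set separates the two arguments. This has probability at least $s/D$.

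*Grounded and preferred.* Theorem 1 covers $w=1$. For $w\ge2$, take the largest $s$ with $2^{2s-1}\le w$. Cover $\{2,\dots,2D+1\}$ by $\lceil D/s\rceil$ blocks of $2s$ consecutive integers, starting at $2$. For each block $B$, the sets $L_{mn}$ with $m+n\in B$ induce a CT ranking that contains $\succeq$. By Fact 1(1), every strict comparison is kept by one of these rankings. It remains to bound their width.

For an argument $x$, let $h_x(\sigma)$ be the number of grades with $m+n=\sigma$ and $x\notin L_{mn}$. By Fact 1(1), $x\notin L_{m,\sigma-m}$ iff $m\le h_x(\sigma)$. The inclusions $L_{m,n+1}\subseteq L_{mn}\subseteq L_{m+1,n}$ then give
$$h_x(\sigma+1)-h_x(\sigma)\in\{0,1\}.$$
If $x$ and $y$ have the same $2s-1$ increments on $B$, then $h_x-h_y$ is constant on $B$, so they are comparable. The width is therefore at most $2^{2s-1}\le w$, and the share is at least $1/\lceil D/s\rceil$. ∎

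In particular, a share $\alpha>0$ requires $s(w)\ge\alpha D$, and hence $w\ge2^{\alpha D}/(D+1)$. If all strict comparisons are to be kept, one can even force every single incomparability to remain.

**Proposition 1.** *Fix a graded ranking. Every acyclic framework $\Delta$ can be enlarged to an acyclic framework $\Delta'$, possibly of higher degree and with no new attacks on old arguments, with the following property. If a CT ranking keeps all strict comparisons of $\Delta'$, then $x\sqsupseteq y$ implies $x\succeq y$ for all $x,y$ in $\Delta$.*

*Proof.* For each pair with $x\not\succeq y$, choose a set $L_{mn}$ of the inducing family that contains $y$ but not $x$. Add $x^*=\psi_m\psi_n(x)$ and $y^*=\psi_m\psi_n(y)$. The status of old arguments is unchanged, and $y^*\succ x^*$ by Lemma 3. But $x\sqsupseteq y$ would give $x^*\sqsupseteq y^*$ by CT. ∎

### 5.3 On the constraint $n\ge m$

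Theorem 3 uses the symmetry between the grades $(m,n)$ and $(n,m)$. The constraint $n\ge m$ breaks it, and then giving up totality improves the share by at most a constant factor.

**Theorem 4.** *Let $D\ge3$. For the constrained grounded and preferred rankings on acyclic frameworks, the share of arbitrary CT rankings lies between $1/D$ and $1/\lfloor(D-1)/2\rfloor$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, we define $a_k,b_k$ for the odd $k\le D-2$ in increasing order.

Let $(p_1,q_1)=(\top,\bot)$. For $k>1$, let $(p_k,q_k)$ be the test at grade $(k,k+1)$ of the pairs $(b_j,a_j)$ with $j<k$ odd. Put
$$a_k=\langle\top^{k-1},\ \psi_{k+1}(p_k),\ t_{k+1},\dots,t_{k+1}\rangle,$$
$$b_k=\langle\top^{k-1},\ \psi_{k+1}(q_k),\ t_{k+1},t_{k+1},t_{k+2},\dots,t_{D-1}\rangle,$$
where each bracket has $D$ entries. By (1), their numbers of attackers in $N_n(L_{mn})$ are as follows. Square brackets denote $1$ if the condition holds and $0$ otherwise.

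| | $n\le k$ | $n=k+1$ | $n\ge k+2$ |
|---|---|---|---|
| $a_k$ | $k-1$ | $k-1+[p_k\notin L_{mn}]$ | $D$ |
| $b_k$ | $k-1$ | $k-1+[q_k\notin L_{mn}]$ | $\min\{n,D\}$ |

The argument lies in $L_{mn}$ iff its entry is less than $m$.

For odd $j<k$, the last column shows that $L_{k+1,k}$ contains $b_j$ but not $a_j$. Applying Lemma 4 to $(X,Y)=(L_{k,k+1},L_{k+1,k})$ gives $p_k\in L_{k,k+1}$ and $q_k\notin L_{k,k+1}$. This also holds for $k=1$.

Now consider the grades with $m\le n$ and $m\le D$. By the table, $b_k\in L_{mn}$ exactly at $(k,k)$ and $(k+1,k+1)$, while $a_k\in L_{mn}$ exactly at these two grades and at $(k,k+1)$. So the pairs $(a_k,b_k)$ form an isolated list of type (c), of length $\lfloor(D-1)/2\rfloor$.

Suppose a CT ranking has $a_j\sqsupseteq b_j$, and let $k>j$. Lemma 4 gives $q_k\sqsupseteq p_k$, so $\psi_{k+1}(p_k)\sqsupseteq\psi_{k+1}(q_k)$. Also $t_{k+1}\sqsupseteq t_i$ for $i\ge k+1$. Thus the attackers of $a_k$ dominate those of $b_k$, and $b_k\sqsupseteq a_k$. At most one listed comparison is therefore kept, and Lemma 5 completes the proof. ∎

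## 6. Frameworks with Cycles

### 6.1 The constrained grounded ranking

With cycles, the tests can be applied to the outputs of the selectors that they feed. This yields the exact value $1/D$ without any assumption of totality.

**Theorem 5.** *For the constrained grounded ranking on all frameworks of degree at most $D$, the share is exactly $1/D$, both for total CT rankings and for arbitrary CT rankings.*

*Proof.* By Theorem 1, it suffices to prove the upper bound for arbitrary CT rankings.

Take arguments $b,a_1,\dots,a_D$. For each $k\le D$, let $(p_k,q_k)$ be the $kk$-test of the pairs $(b,a_j)$ with $j\ne k$. Then close the cycles by giving $b$ and the $a_k$ the attackers prescribed by
$$b=\mathrm{sel}(q_1,\dots,q_D),\qquad a_k=\mathrm{sel}(\bot,\dots,\bot,p_k,\bot,\dots,\bot),$$
with $p_k$ in position $k$. The degree is at most $D$.

*The graded ranking.* Fix $k\le D$, and put $X=L_{kk}$ and $Y=N_k(X)$. Then $X\subseteq Y$ by Fact 1(2), and both $(X,Y)$ and $(Y,X)$ are $kk$-pairs. Since $\bot\notin Y$, Lemma 3 gives $a_j\notin Y$ for all $j\neq k$.

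Suppose $b\notin Y$. Then $q_k\in X$ by Lemma 4, so $b\in X\subseteq Y$ by Lemma 3, a contradiction. Hence $b\in Y$. Lemma 4 now gives $p_k\in X$ and $q_k\notin X$. So $a_k\in X$ and $b\notin X$.

Thus $a_k$ is the only one of $b,a_1,\dots,a_D$ in $L_{kk}$. By Fact 1(1), $b$ lies in no $L_{mn}$ with $m\le n$ and $m\le D$. Hence $a_k\succ b$ for all $k$, and the $a_k$ are pairwise incomparable. This is an isolated list.

*Counter-transitive rankings.* Suppose $a_j\sqsupseteq b$. For every $k\ne j$, Lemma 4 gives $q_k\sqsupseteq p_k$. Moreover $q_i\sqsupseteq\bot$ for all $i$, since $D$ unattacked arguments dominate any set of at most $D$ arguments. Monotonicity of the selector gives $b\sqsupseteq a_k$. So at most one of the $D$ listed comparisons is kept, and Lemma 5 applies. ∎

### 6.2 The remaining graded rankings

For the other grounded and preferred rankings, a single strict comparison can already contradict CT.

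**Theorem 6.** *For the unconstrained grounded ranking, and for each preferred ranking, there is a framework of degree $2$ with a strict comparison that no CT ranking keeps. On all frameworks of degree at most $D$, the share of arbitrary CT rankings is therefore $0$.*

*Proof.* The second assertion follows from the first by Lemma 5. Both examples contain an unattacked argument $o$, and arguments $u,u'$ with $\overline u=\overline{u'}=\{u,u'\}$. Every CT ranking ties $u$ and $u'$.

*Grounded.* Add $v$ with $\overline v=\{v,o\}$. Let $m\le2$. If a set omits $u$ and $u'$, so does its image under $N_mN_n$. Hence $u\notin L_{mn}$. On the other hand, $o\in L_{21}$ gives $v\notin N_1(L_{21})$, and so $v\in L_{21}$. As $L_{mn}=\mathcal A$ for $m\ge3$, we have $v\succ u$.

If a CT ranking has $v\sqsupseteq u$, then $\overline v$ dominates $\overline u$, and so $u\sqsupseteq v$.

*Preferred.* Add instead $y,v,v',z$ with
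$$\overline y=\{o,u\},\qquad \overline v=\overline{v'}=\{v,y\},\qquad\overline z=\{v,v'\}.$$
We show that $u\succ v$. For $m\ge3$ the only possible extension is $\mathcal A$, so let $m\le2$.

Suppose an $\ell mn$-complete extension $X$ contains $v$, and put $Y=N_n(X)$. Then $n\le2$, since otherwise $Y=\mathcal A$ and $v\notin N_m(Y)$.

We claim that $\ell\ge3$. Suppose not. The arguments $u,u'$ are both in $X$ or both outside it, and $\ell$-conflict-freeness forces them outside. So $u\in Y$, and hence $y\notin X$.

- If $n=2$, then $y,v\in Y$, contradicting $v\in X$.
- If $n=1$, then $v,v'\in X\setminus Y$. So $z\in X$, and $z$ has two attackers in $X$, contradicting $\ell\le2$.

For $\ell\ge3$ every set is $\ell$-conflict-free, so the only preferred extension is the greatest fixpoint of $N_mN_n$. For $n\le2$ it contains $u$, because $\{u,u'\}\subseteq N_mN_n(\{u,u'\})$. Thus $u$ is justified whenever $v$ is.

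The triple $(3,1,2)$ satisfies the constraint, and $u$ is justified there. Its extension $X$ omits $y$, since $o\in Y=N_2(X)$. Hence $v\in Y$, and so $v\notin N_1(Y)=X$. This proves $u\succ v$ in both preferred rankings.

Finally, every CT ranking has $u\sqsupseteq y$, because $\{o,u\}$ dominates $\{u,u'\}$. If also $u\sqsupseteq v$, then $\overline u$ dominates $\overline v$, and so $v\sqsupseteq u$. ∎

For the stable semantics, many extensions at a single grade take the place of the many grades in Theorem 2.

**Theorem 7.** *For the stable rankings on all frameworks of degree at most $D$, and for every fixed $w$, the share of CT rankings of width at most $w$ is $0$.*

*Proof.* We construct frameworks of degree $2$. Take $r\ge2$ disjoint pairs $x_i^0,x_i^1$ of mutually attacking arguments. All further arguments are added by brackets, so they create no cycles. The fixpoints of $N_1$ are then the sets $E_\sigma$, for $\sigma\in\{0,1\}^r$, where $E_\sigma$ is determined by containing every $x_i^{\sigma_i}$.

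The expressions $x\wedge y=\langle\langle x\rangle,\langle y\rangle\rangle$ and $x\vee y=\langle\langle x,y\rangle\rangle$ compute conjunction and disjunction of membership in each $E_\sigma$. They are monotone under CT. Put
$$c_\sigma=x_1^{\sigma_1}\wedge\dots\wedge x_r^{\sigma_r},$$
so that $c_\sigma\in E_\tau$ iff $\sigma=\tau$.

Let $(p_\sigma,q_\sigma)$ be the $11$-test of the pairs $(c_\sigma,c_\tau)$ with $\tau\ne\sigma$, built with degree bound $2$. Then $p_\sigma\in E_\sigma$ and $q_\sigma\notin E_\sigma$. Put
$$a=\psi_1\psi_1\Big(\bigvee_\tau(c_\tau\wedge p_\tau)\Big),$$
and let $b_\sigma$ be given by the same expression with $q_\sigma$ in place of $p_\sigma$.

At grade $(1,1)$ the stable extensions are the $E_\tau$, for every $\ell$. They all contain $a$, while $b_\sigma\notin E_\sigma$. At any other grade, Lemma 3 shows that an extension contains all or none of $a$ and the $b_\sigma$. So $a\succ b_\sigma$, and the $b_\sigma$ are tied. This is an isolated list of length $2^r$.

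If a CT ranking keeps $(a,b_\sigma)$, then $q_\sigma\not\sqsupseteq p_\sigma$. By Lemma 4, no $\tau\ne\sigma$ has $c_\tau\sqsupseteq c_\sigma$. The $c_\sigma$ belonging to kept comparisons are thus pairwise incomparable, so at most $w$ listed comparisons are kept. By Lemma 5 the share is at most $w/2^r$, for every $r$. ∎

## 7. Related Work

### 7.1 Graded semantics

The closest work is Grossi and Modgil's comparison of graded rankings with the standard postulates [10, §7]. Their counterexample to strict counter-transitivity is a tie, which a refinement can break. Theorem 3 confirms their proposal to break ties for the unconstrained and stable rankings on acyclic frameworks. Theorems 2 and 4–7 show where refinement fails, and by how much.

Tan, Zhu and Zhang [13] correct and extend the fixpoint theory of [10]. Our proofs use only the definitions of [10], so they do not depend on the corrected statements.

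### 7.2 Acceptability and ranking postulates

Counter-transitivity is due to Amgoud and Ben-Naim [1]. They and Bonzon et al. [6] identify incompatible pairs of postulates. Bonzon et al. also list Dung's grounded semantics as counter-transitive, an observation that is a precursor of Lemma 1.

Qualitative conflicts between Dung's semantics and gradual evaluation are known. Cayrol and Lagasquie-Schiex [8] give examples for particular valuations. Blümel and Thimm [5] study the requirement that credulously accepted arguments outrank rejected ones, and its conflicts with ranking postulates. Bengel et al. [3] introduce a sceptical version of that requirement. Bonzon et al. [7] combine extension-based and ranking-based semantics, and Amgoud and Beuselinck [2] study when one semantics refines another.

The present results are quantitative. They bound the agreement that any counter-transitive ranking can achieve with a graded ranking, and they give matching constructions.

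## 8. Conclusions and Future Work

**Summary.** On finite acyclic frameworks of degree at most $D$, the strict comparisons of a graded ranking can be divided among $D$ total counter-transitive rankings, and no single such ranking can be guaranteed more than a proportion $1/D$ of them. With cycles, the same value holds for the constrained grounded ranking, even if partial rankings are allowed. For the other graded rankings, total counter-transitive rankings then have no positive guarantee.

**Future work.** Two questions remain in Table 1: the exact share in Theorem 4, and the share of arbitrary counter-transitive rankings for the stable semantics when cycles are allowed. Our examples are also worst cases built from abstract frameworks. We do not know whether comparable losses occur in frameworks instantiated from classical logic or from argument schemes.
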